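# Minimax Rates for Detecting and Locating Signal Regions With Clustered Variants in Whole Genome Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic scan (Q-SCAN) of Li, Liu and Lin detects a region of $L$ variants, in a genome of $p$ variants, once the squared norm of the signal is of order $\sqrt{L\log p}$. We determine how far this requirement can be lowered when the signal variants are clustered. Clustering is described by the number of windows of each length needed to cover these variants. For every such profile we find the minimax detection rate, up to constants that do not depend on the profile, as the solution of a scalar recursion. For a constant sparsity index $\xi>1/2$ the rate is $\log p+\sqrt L(\log p)^{1-1/(2\xi)}$. There is a phase transition, with a logarithmic correction, at $\xi=1/2$. One randomized scan attains all these rates without knowing the profile. Under an edge condition, we also obtain matching bounds for locating a single region, using an estimator tuned to the signal class. The scores are Gaussian with known covariance, and $L=p^{o(1)}$. The upper bounds assume bounded eigenvalues within windows, and the lower bounds assume that the smallest eigenvalue is bounded away from zero.

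## 1 Introduction

Whole genome sequencing studies look for stretches of the genome whose variants are jointly associated with a trait. Such a region may contain effects of both signs and many neutral variants, and its test statistics are correlated through linkage disequilibrium (LD). Li, Liu and Lin (2017) introduced Q-SCAN for this setting. Their Theorem 3 guarantees detection at a squared signal norm of order $\sqrt{L\log p}$. Under a further shape condition, their Theorem 4 bounds the Jaccard error by any sequence of larger order than $(\log L_{\max}/\log p)^{1/4}$, where $L_{\max}$ is the length of the longest window searched.

To illustrate the shape condition, those authors consider regions with a constant sparsity index $\xi$, in which a subregion $I$ contains $|I|^\xi$ signal variants. Required on all subregions, this describes variants that cluster at every scale, like a Cantor set of dimension $\xi$. A sum of squares over a window does not use this structure. We ask how much power the structure can supply.

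Earlier rates concern other signal classes. Jeng, Cai and Li (2010) treated segments with a common mean. Cai and Yuan (2014) obtained the rate $\log p+\sqrt{L\log p}$ for segments of arbitrary shape in independent noise. Rates under a constraint on the number of nonzero coordinates appear in Baraud (2002), Collier, Comminges and Tsybakov (2017) and, with a search over locations, Liu, Gao and Samworth (2021). Kou and Walther (2022) studied scattered blocks. Logarithmic thresholds also arise in detecting a lattice path (Arias-Castro et al. 2008; Chatterjee and Zeitouni 2018), although the upper and lower bounds in those papers differ in order.

The closest general result is that of Zheng and Wang (2027). They show that a Gaussian detection radius is determined, up to constants, by the minimum over all priors of the second moment of the likelihood ratio. They evaluate this minimum for collections of blocks in arrays and hypergraphs. Their main test requires an optimization over priors.

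In this paper we solve the detection problem under simultaneous covering constraints at all scales. We show that a random Cantor signal is least favorable, up to constants, for every profile. The main new step is a recursive statistic with bounded null variance whose mean is large for every signal obeying the constraints. We convert it into an explicit scan through the reverse hypercontractivity argument used by Zheng and Wang. The recursion has the form of the hierarchical pinning model (Derrida, Hakim and Vannimenus 1992; Giacomin, Lacoin and Toninelli 2010), whose marginal case corresponds to $\xi=1/2$. Our weights vary with the scale, and we use no result about that model.

Section 2 gives the model and the procedure. Section 3 states the bounds for detection and localization, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 The Statistical Model and the Cascade Scan Statistics

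### 2.1 Summary Statistics and the Quadratic Scan

We use model (2) of Li, Liu and Lin (2017). The marginal scores satisfy
$$U=(U_1,\dots,U_p)^T\sim N(\mu,\Sigma),$$
with $\Sigma$ known, and the null hypothesis is $\mu=0$. Variant $i$ is a *signal variant* if $\mu_i\ne0$. The signal region $I^*$ is the smallest interval containing the signal variants, and its *strength* is $\|\mu\|^2$. Q-SCAN computes
$$Q(I)=\frac{\|U_I\|^2-\operatorname{tr}\Sigma_I}{\sqrt2\,\|\Sigma_I\|_F},\qquad L_{\min}\le |I|\le L_{\max}.$$
Its analysis assumes $\Sigma_{ii}\ge c>0$ and the following conditions.

- **(A)** The eigenvalues of $\Sigma_I$ are at most $K_0$ for all intervals with $|I|\le L_{\max}$.
- **(B)** $L_{\min}/\log p\to\infty$ and $\log L_{\max}/\log p\to0$.
- **(C)** The scores are $M_p$-dependent, with $\log M_p/\log p\to0$.
- **(D)** $\|\mu\|^2\ge2(1+\epsilon_0)\|\Sigma_{I^*}\|_F\sqrt{\log p}$ for a constant $\epsilon_0>0$.
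- **(E)** $\displaystyle\inf_{I\subsetneq I^*}\frac{\log(\|\mu\|^2/\|\mu_I\|^2)}{\log(\|\Sigma_{I^*}\|_F/\|\Sigma_I\|_F)}>1$.

Our lower bounds use one more condition.

- **(A′)** The smallest eigenvalue of $\Sigma$ is at least $c$.

Some such condition is needed. If every variant had a twin with identical noise $L$ positions away, every nonzero signal of length at most $L$ could be detected without error.

### 2.2 Clustering Profiles of Signal Regions

Let $L=2^d$. A *profile* is a word $b=(b_1,\dots,b_d)\in\{1,2\}^d$. Its covering numbers are
$$N_d=1,\qquad N_{k-1}=b_kN_k .$$
For $A\ge1$, let $\mathcal M(b,A,\rho)$ consist of all $\mu$ with $|I^*|\le L$ and $\|\mu\|^2\ge\rho$ that satisfy

- **(F)** For each $0\le k\le d$, the signal variants can be covered by at most $AN_k$ intervals of $2^k$ variants.

The signs and relative sizes of the effects are unrestricted.

A *block of level $k$* is an interval $\{i2^k+1,\dots,(i+1)2^k\}$. Every nonempty subset of a block of level $d$ has a profile: count the blocks of each level that it meets, and round up to a power of two. Condition (F) therefore classifies all supports. Two families are of particular interest.

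- The choice $N_k=\min(s,L/2^k)$, with $s$ a power of two, describes $s$ signal variants in arbitrary positions.
- The choice $N_k=2^{\lceil\xi(d-k)\rceil}$, with $0<\xi\le1$, is the *profile of index $\xi$*. For $\xi=1$ it imposes no restriction.

The second family covers a constant sparsity index. Suppose that each window of $r\le L$ variants centered at a signal variant contains of order $r^\xi$ signal variants. Then at most $O\{(L/r)^\xi\}$ such windows can be disjoint, and (F) follows.

### 2.3 The Critical Signal Strength

For $a>0$ define
$$x_0=\cosh a-1,\qquad x_k=\begin{cases}x_{k-1}/2,&b_k=1,\\ x_{k-1}(2+x_{k-1}),&b_k=2.\end{cases}\tag{1}$$
For $t>0$, let $a(b,t)$ be the value of $a$ for which $\log(1+x_d)=t$, and put
$$R(b,t)=N_0\,a(b,t),\qquad R_p(b)=R(b,\log p).$$

In terms of $J_k=\log(1+x_k)$, the two steps in (1) are $J\mapsto\log\{(1+e^J)/2\}$ and $J\mapsto2J$, starting from $J_0=\log\cosh a$. All three maps are increasing, convex, unbounded and zero at the origin. Hence $a(b,t)$ is well defined, and
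$$R(b,\gamma t)\ge\gamma R(b,t),\qquad0<\gamma\le1.\tag{2}$$

The recursion comes from the *random Cantor signal* with parameters $(b,a)$, constructed as follows.

1. Start with one retained block of level $d$.
2. In each retained block of level $k$, retain both halves if $b_k=2$. If $b_k=1$, retain one half, chosen uniformly and independently.
3. Give the $N_0$ retained variants the means $\pm\sqrt a$, with independent fair signs.

Every realization has strength $N_0a$ and satisfies (F) with $A=1$.

### 2.4 The Cascade Scan Procedure

Let $L_{\max}\le2^D<2L_{\max}$, and pad $U$ with zeros so that its length $\bar p$ is a multiple of $2^D$. Let $\mathcal A$ be the set of integer powers of two in $[2^{-D},6\log p]$. The cascade scan (C-SCAN) at level $\alpha$ has four steps.

**Step 1.** On each block $B$ of level $D$, draw independent noise $\zeta_B\sim N(0,2K_0\mathrm I-\Sigma_B)$ and set $X_B=(U_B+\zeta_B)/\sqrt{2K_0}$. Then $X_B\sim N(\mu_B/\sqrt{2K_0},\mathrm I)$.

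**Step 2.** For each $a\in\mathcal A$, put $\theta=\frac18\sqrt{x_0/(1+x_0)}$ and compute
$$F_i=\sqrt{\frac{1-2\theta}{1-3\theta/2}}\exp\Big(\frac{\theta X_i^2}{4-6\theta}\Big),\qquad H_i=\frac{1-2\theta}{\sqrt{1-3\theta}}\exp\Big(\frac{\theta X_i^2}{2-6\theta}\Big).$$

**Step 3.** For $k=1,\dots,D$ and every word $(b_1,\dots,b_k)$, put
$$\pi_k=\frac12\quad\text{if }b_k=1,\qquad\pi_k=\frac{2+x_{k-1}}{2+2x_{k-1}}\quad\text{if }b_k=2.$$
For each block $B$ of level $k$, with halves $B'$ and $B''$, compute
$$\begin{aligned}F_B&=1-\pi_k+\pi_kF_{B'}F_{B''},\\ H_B&=(1-\pi_k)^2+2\pi_k(1-\pi_k)F_{B'}F_{B''}+\pi_k^2H_{B'}H_{B''}.\end{aligned}$$
The values on the halves are those for the word $(b_1,\dots,b_{k-1})$.

**Step 4.** Select $B$ if $H_B\ge h$ for some word and some $a$, where $h=2\bar p(D+1)|\mathcal A|/\alpha$.

Step 1 is possible under (A), because the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. It needs one matrix factorization per block.

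At level $k$ there are $2^k$ words and $\bar p/2^k$ blocks. Thus $\bar p(D+1)|\mathcal A|$ statistics $H_B$ are computed in all. Under (B), Steps 2–4 take $O(p\log^2L_{\max})$ arithmetic operations, although they examine every profile.

## 3 Minimax Properties of the Cascade Scan Procedure

### 3.1 Rate of Signal Region Detection

We begin with the limit that applies to all procedures.

**Theorem 1.** *Assume (A′) and $L=2^d\le p$. For every profile $b$, every $t>0$ and every test $\phi$, randomized or not,*
$$\mathbb P_0(\phi=1)+\sup_{\mu\in\mathcal M(b,1,cR(b,t))}\mathbb P_\mu(\phi=0)\ge1-\frac12\sqrt{\frac{e^t-1}{\lfloor p/L\rfloor}}.$$
*In particular, if $\log L=o(\log p)$, the sum of the errors over $\mathcal M(b,1,cR_p(b)/2)$ is at least $1-o(1)$.*

C-SCAN reaches this limit for all profiles simultaneously.

**Theorem 2.** *Assume (A) and (B), and let $p$ be sufficiently large.*

*(i) The probability that C-SCAN selects any block containing no signal variant is at most $\alpha$.*

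*(ii) Let $d\le D$, $b\in\{1,2\}^d$, $A\ge1$ and $\mu\in\mathcal M(b,A,800AK_0R_p(b))$. With probability at least $1-\sqrt h/p$, C-SCAN selects a block of level $d$ that contains a signal variant.*

For fixed $\alpha$ we have $\sqrt h/p=p^{-1/2+o(1)}$. Therefore, under (A), (A′) and (B), the minimax detection threshold lies between $cR_p(b)/2$ and $800AK_0R_p(b)$. The proof of (ii) is unaffected by additional signals elsewhere, so it applies to each of several regions without a separation condition.

For $s$ signal variants in arbitrary positions, (1) can be solved exactly:
$$R(b,t)=s\,\operatorname{arcosh}\Big\{1+\frac Ls\big(e^{t/s}-1\big)\Big\}.\tag{3}$$
At $t=1$, this has the order of the sparse detection rate of Collier, Comminges and Tsybakov (2017). At $t=\log p$, it is of order $\sqrt{L\log p}$ whenever $s\ge\sqrt{L\log p}$. In that range, sparsity alone does not improve the order of Condition (D).

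### 3.2 Signal Regions With a Constant Sparsity Index

Clustering does improve it. We write $\asymp$ for equality up to positive factors that depend only on $\xi$.

**Theorem 3.** *Fix $0<\xi\le1$, and let $b$ be the profile of index $\xi$. For all $L=2^d$ and $p\ge3$,*
$$R_p(b)\asymp\log p+\begin{cases}\sqrt L\,(\log p)^{1-1/(2\xi)},&1/2<\xi\le1,\\[3pt] \sqrt{L\big/\log(2+L/\log^2p)},&\xi=1/2,\\[3pt] L^\xi,&0<\xi<1/2.\end{cases}$$

For example, at $\xi=2/3$ the factor $(\log p)^{1/2}$ in (D) becomes $(\log p)^{1/4}$. At $\xi=1/2$ and $L\gg\log^2p$, a genome-wide search succeeds at strength $o(\sqrt L)$. With independent scores, the chi-square test on a window of $L$ variants has trivial power at that strength, even if the window is known.

The next result confirms that Q-SCAN itself misses these signals.

**Proposition 1.** *Assume (A)–(C), $\Sigma_{ii}\ge c$, $L_{\min}\le L\le L_{\max}$, and fix $1/2\le\xi<1$. Let $\mu$ be any realization of a Cantor signal of index $\xi$ with $\|\mu\|^2=o(\sqrt{L\log p})$. At any fixed family-wise level, the probability that Q-SCAN selects a window meeting $I^*$ tends to zero.*

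For these indices, (B) and Theorem 3 give $R_p(b)=o(\sqrt{L\log p})$. So there is a range of strengths in which C-SCAN finds the region, and Q-SCAN misses it, with probability tending to one.

### 3.3 Accuracy of Estimated Signal Regions

An endpoint can be located only if there is signal near it. For $0<\kappa\le1$, let $\mathcal M_\kappa(b,A,\rho)$ consist of the members of $\mathcal M(b,A,\rho)$ that satisfy

- **(E′)** For $1\le v\le L$, the $v$ consecutive variants running inward from either end of $I^*$ have strength at least $\kappa\rho v/L$.

This is weaker than (E). Suppose that (A) holds, $\Sigma_{ii}\ge c$ and $|I^*|\le L_{\max}$. Deleting $v<|I^*|$ variants from one end lowers $\|\Sigma_{I^*}\|_F^2\le K_0^2L$ by at least $c^2v$. By (E), the remaining interval holds at most a fraction $\{1-c^2v/(K_0^2L)\}^{1/2}$ of the strength. This gives (E′) with $\kappa=c^2/(2K_0^2)$; the case $v\ge|I^*|$ is automatic.

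For $j\le d$, let $b^{(j)}$ be the profile of depth $j$ with covering numbers
$$N^{(j)}_k=\min(N_k,2^{j-k}),\qquad 0\le k\le j.$$
It describes the part of a signal that lies within $2^j$ variants.

**Theorem 4.** *Let $L=2^d\le p$ and $\ell=2^j\le L$.*

*(i) Assume (A), $d\le D$, and*
$$\kappa\rho\,\ell/L\ge2400AK_0R(b^{(j)},1).$$
*Suppose that a pilot procedure returns a block of level $d$ meeting $I^*$ with probability at least $1-\delta$. Then there is an interval estimator $\hat I$, using the pilot, $b$ and $\ell$, such that for all $\mu\in\mathcal M_\kappa(b,A,\rho)$ and all integers $q\ge1$,*
$$\mathbb P_\mu\big(|\hat I\,\triangle\,I^*|>3q\ell\big)\le\delta+2^{4-q}.$$

*(ii) Assume (A′), $A\ge2$, $\ell\le L/2$, and $\rho\ell/L\le cR(b^{(j)},1)/10$. Then every estimator satisfies*
$$\sup_{\mu\in\mathcal M_\kappa(b,A,\rho)}\mathbb P_\mu\big(|\hat I\,\triangle\,I^*|>\ell/4\big)\ge1/8.$$

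The conditions in the two parts differ only by a constant factor in $\rho$. Under (B), if $\rho\ge800AK_0R_p(b)$, Theorem 2 with $\alpha=p^{-1/2}$ supplies a pilot with $\delta\to0$.

Write $J(\hat I,I^*)=|\hat I\cap I^*|/|\hat I\cup I^*|$ for the Jaccard index.

**Corollary 1.** *Assume (A), (A′), (B) and $d\le D$. Fix $A\ge2$, $\kappa\in(0,1]$ and $\xi\in(1/2,1]$. Let $b$ have index $\xi$, and suppose that $800AK_0R_p(b)\le\rho=o(L)$. Over the members of $\mathcal M_\kappa(b,A,\rho)$ with $|I^*|\ge L/4$, the minimax rate in probability of $1-J(\hat I,I^*)$ is $L/\rho^2$.*

Theorem 4 also settles the order of the error in the original setting. Consider a single region with $L_{\min}\le|I^*|\le L_{\max}$ under (A)–(E), and suppose that the power of two $L$ with $L/2<|I^*|\le L$ is known. Take $\xi=1$ and $\rho=c\sqrt{L\log p}$. By Theorem 4 of Li, Liu and Lin (2017), the block containing the midpoint of the Q-SCAN estimate is a valid pilot. Part (i), with $\ell$ of order $L/\log p$, then gives
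$$1-J(\hat I,I^*)=O_P(1/\log p).$$
This order cannot be improved. For $\xi=1$ and $\Sigma=\mathrm I$, the signals used to prove part (ii) have constant magnitude on $I^*$. They therefore satisfy (E), and they satisfy (D) when $\rho$ is a suitable multiple of $\sqrt{L\log p}$.

## 4 Discussions

The order of Condition (D) can be lowered to $R_p(b)$, and under (A′) it can be lowered no further. The improvement depends on the positions of the signal variants at all scales. Uniform placement, as in the simulations of Li, Liu and Lin (2017), corresponds to the profile in (3), and does not give the rates of Theorem 3. Clusters of rare disease variants have been reported (Ionita-Laza et al. 2012), but which profiles occur in real studies is an empirical question.

Our results concern rates. The constants are not optimized, and we make no claim about finite-sample power on sequencing data. Step 1 removes LD by adding noise, at a cost proportional to $K_0$. Condition (F) is imposed on the marginal means, as in the original model, and LD can make their support larger than the set of causal variants. We have not determined the sharp constants, or whether the localization rate can be attained without tuning.

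## Appendix

We start with four lemmas. Throughout, $G$ is a standard normal vector.

**Lemma 1 (Reverse hypercontractivity; Borell 1982; Chen, Dafnis and Paouris 2015).** *Let $G$ and $\tilde G$ be jointly Gaussian standard normal vectors with cross-covariance $\frac12\mathrm I$. For nonnegative measurable $f$ and $g$,*
$$\mathbb E\{f(G)g(\tilde G)\}\ge\{\mathbb Ef(G)^{1/2}\}^2\{\mathbb Eg(G)^{1/2}\}^2.$$

**Lemma 2.** *Let $\nu$ be the random Cantor signal with parameters $(b,a)$, independent of $G$. The chi-square divergence of the law of $\nu+G$ from that of $G$ is $x_d$.*

**Proof.** The divergence is the null variance of the likelihood ratio. For one variant, the ratio is $e^{-a/2}\cosh(\sqrt a\,G_i)$, with variance $\cosh a-1$.

Let $\Lambda'$ and $\Lambda''$ be the ratios for Cantor signals in the two halves of a block of level $k$. Under the null they are independent, with mean one and variance $x_{k-1}$. The ratio for the block is $(\Lambda'+\Lambda'')/2$ if $b_k=1$, and $\Lambda'\Lambda''$ if $b_k=2$. Taking variances gives (1). ∎

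The next lemma is the main step. Fix $b$ and $a$, with $\theta$ and $\pi_k$ as in Section 2.4. Define positive functions of a vector $y$ by
$$Z_i(y)=\sqrt{1-2\theta}\,e^{\theta y_i^2},\qquad Z_B=1-\pi_k+\pi_kZ_{B'}Z_{B''}.$$
For a fixed vector $\nu$, put $z_B(\nu)=\log\mathbb EZ_B(\nu+G)$.

**Lemma 3.** *(i) For a block $B$ of level $k$, $\mathbb EZ_B(G)=1$ and $\operatorname{Var}Z_B(G)\le x_k/(1+x_k)$.*

*(ii) Always $z_B(\nu)\ge0$. Suppose that a set $S$ meets at most $MN_k$ blocks of level $k$ for each $0\le k\le d$, and that $\|\nu_S\|^2\ge24MN_0a$. Then*
$$\sum_{B\text{ of level }d,\ B\cap S\ne\emptyset}z_B(\nu)\ge M\log(1+x_d).$$

**Proof.** (i) The mean is one by independence and induction. Let $v_k$ denote the variance at level $k$. Since $\theta\le1/8$,
$$v_0=\Big(1+\frac{4\theta^2}{1-4\theta}\Big)^{1/2}-1\le4\theta^2\le\frac{x_0}{1+x_0}.$$
By independence, $v_k=\pi_k^2v_{k-1}(2+v_{k-1})$. Write $x=x_{k-1}$. The induction hypothesis and the inequality $(2+x)(2+3x)\le4(1+x)^2$ give
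$$v_{k-1}(2+v_{k-1})\le\frac{x(2+3x)}{(1+x)^2}\le\frac{4x}{2+x}.$$
Multiplying by $\pi_k^2$ yields $x/(2+x)$ if $b_k=1$, and $x(2+x)/(1+x)^2$ if $b_k=2$. In both cases the result equals $x_k/(1+x_k)$.

(ii) At level zero, $z_i=\theta\nu_i^2/(1-2\theta)\ge\theta\nu_i^2$. At level $k$, independence gives
$$z_B=\varphi_k(z_{B'}+z_{B''}),\qquad\varphi_k(u)=\log(1-\pi_k+\pi_ke^u).$$
Since $0<\pi_k\le1$, the function $\varphi_k$ is increasing and convex, with $\varphi_k(0)=0$. In particular, $z_B\ge0$.

Let $Y_k$ be the sum of $z_B$ over the $n_k\le MN_k$ blocks of level $k$ that meet $S$. The arguments of $\varphi_k$ in this sum add up to at least $Y_{k-1}$. By Jensen's inequality, and then by convexity with $\varphi_k(0)=0$,
$$Y_k\ge n_k\,\varphi_k(Y_{k-1}/n_k)\ge MN_k\,\varphi_k\{Y_{k-1}/(MN_k)\}.$$
Thus $y_k=Y_k/(MN_k)$ satisfies $y_k\ge\varphi_k(b_ky_{k-1})$.

We claim that $y_k\ge\log(1+2x_k)$ for all $k$. For $k=0$, note that $\tanh^2a\le2(1-1/\cosh a)=128\theta^2$. Hence
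$$\log(1+2x_0)\le2\log\cosh a\le2a\tanh a\le24a\theta\le y_0.$$
The induction step follows from the identity
$$1-\pi_k+\pi_k(1+2x_{k-1})^{b_k}=1+2x_k,$$
which is checked by substitution for $b_k=1$ and for $b_k=2$. Since $N_d=1$, we obtain $Y_d\ge M\log(1+2x_d)$. ∎

A large mean does not by itself give a powerful test. The following lemma supplies the conversion. Its argument is the one in Theorem 2 of Zheng and Wang (2027), applied here to a conditional second moment in place of a mixture likelihood.

**Lemma 4.** *If $X_B\sim N(2\nu_B,\mathrm I)$, then $\mathbb EH_B^{-1/2}\le e^{-z_B(\nu)}$. If $\nu_B=0$, then $\mathbb EH_B\le2$.*

**Proof.** Write $X_B=2\nu_B+G$. Put $V=X_B/2+\sqrt3\,G'/2$, where $G'$ is an independent standard normal vector. Then $V=\nu_B+\tilde G$, with $(G,\tilde G)$ as in Lemma 1.

We have
$$F_B=\mathbb E\{Z_B(V)\mid X_B\},\qquad H_B=\mathbb E\{Z_B(V)^2\mid X_B\}.$$
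At level zero, these are the Gaussian integrals in Step 2. At higher levels they follow by induction, because the coordinates of $V$ are conditionally independent.

If $\nu_B=0$, Lemma 3(i) gives $\mathbb EH_B=\mathbb EZ_B(G)^2\le2$. In general, Lemma 1 gives
$$1=\mathbb E\{Z_B(V)^2/H_B\}\ge\big(\mathbb EH_B^{-1/2}\big)^2\{\mathbb EZ_B(\nu+G)\}^2.\qquad∎$$

### Rate of Signal Region Detection

**Proof of Theorem 1.** Under (A′), $U$ can be generated from $\mu+\sqrt c\,G$ by adding independent $N(0,\Sigma-c\mathrm I)$ noise. It is therefore enough to treat $\Sigma=c\mathrm I$.

Choose one of the $\lfloor p/L\rfloor$ complete blocks of level $d$ uniformly. Place in it $\sqrt c$ times a random Cantor signal with $a=a(b,t)$. Every realization belongs to $\mathcal M(b,1,cR(b,t))$.

Under the null, the likelihood ratio is an average of $\lfloor p/L\rfloor$ independent variables. By Lemma 2, each has mean one and variance $e^t-1$. Total variation distance is at most half the square root of the chi-square divergence, which proves the inequality. For the last assertion, take $t=\frac12\log p$ and use (2). ∎

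**Proof of Theorem 2.** By Lemma 4, each statistic on a block without signal has mean at most 2. Markov's inequality and a union bound over the $\bar p(D+1)|\mathcal A|$ statistics prove (i).

For (ii), let $a^*=a(b,\log p)$. From $J_d\le LJ_0\le La^*$ we get $a^*\ge2^{-D}$. From $x_d\ge x_0/L$ we get $\cosh a^*\le Lp$, so $a^*\le3\log p$ for large $p$. Hence $\mathcal A$ contains some $a\in[a^*,2a^*)$, and for this value $1+x_d\ge p$.

Let $S$ be the set of signal variants, and put $\nu=\mu/\sqrt{8K_0}$, so that $X$ has mean $2\nu$. An interval of $2^k$ variants meets at most two blocks of level $k$. By (F), $S$ therefore meets at most $2AN_k$ such blocks. Also,
$$\|\nu_S\|^2\ge100AN_0a^*\ge24(2A)N_0a.$$
Lemma 3(ii) applies with $M=2A\ge2$. At most two blocks of level $d$ meet $S$, so one of them has $z_B(\nu)\ge\log p$. For this block, Lemma 4 gives
$$\mathbb P_\mu(H_B<h)\le\sqrt h\;\mathbb E_\mu H_B^{-1/2}\le\sqrt h/p.\qquad∎$$

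### Signal Regions With a Constant Sparsity Index

For any profile, put $w_k=(N_0/N_k)^2/2^k$. By (1), the ratio $w_k/x_k$ is unchanged at a step with $b_k=1$. At a step with $b_k=2$, it decreases by $w_{k-1}/(2+x_{k-1})$. Thus, for every $m\le d$,
$$\frac1{x_0}=\frac{w_m}{x_m}+\sum_{k\le m:\ b_k=2}\frac{w_{k-1}}{2+x_{k-1}}.\tag{A.1}$$

**Proof of Theorem 3.** Let $t=\log p$, and follow the recursion with $J_d=t$. The product $N_kJ_k$ is unchanged when $b_k=2$. When $b_k=1$, it decreases by an amount between $0$ and $N_k\log2$. Since $\sum_{i>k}N_i\le C_\xi N_k$, it follows that
$$t/N_k\le J_k\le t/N_k+C_\xi.\tag{A.2}$$
We also have $a\asymp J_0+\sqrt{J_0}$ and $R_p(b)\ge N_0J_0\ge t$.

Suppose first that $N_0<t$. Then (A.2) gives $a\asymp t/N_0$, so $R_p(b)\asymp t$. In this case $L^\xi<t$, and each of the three expressions in the theorem is $O(t)$.

Otherwise, let $m$ be the largest index with $N_m\ge t$. Then $N_m<2t$ and $2^m\asymp Lt^{-1/\xi}$. By (A.2), $x_m\asymp1$, and $x_k$ is bounded by a constant depending on $\xi$ for all $k\le m$.

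Moreover, $w_k\asymp2^{(2\xi-1)k}$, and any $\lceil1/\xi\rceil$ consecutive letters of $b$ include a 2. So (A.1) yields
$$1/x_0\asymp W,\qquad W=\sum_{k=0}^m2^{(2\xi-1)k}.$$
Since $x_0$ is bounded, $a\asymp\sqrt{x_0}$, and therefore $R_p(b)\asymp L^\xi/\sqrt W$. The sum $W$ is of order $2^{(2\xi-1)m}$ for $\xi>1/2$, of order $m+1$ for $\xi=1/2$, and of order 1 for $\xi<1/2$. Substituting $2^m\asymp Lt^{-1/\xi}$ and recalling that $R_p(b)\ge t$ completes the proof. ∎

**Proof of Proposition 1.** Each retained block of level $k$ has strength $\|\mu\|^2/N_k\le\|\mu\|^2\sqrt{2^k/L}$. Any interval with $|I|\le L$ is covered by two blocks of length less than $2|I|$. Hence
$$\|\mu_I\|^2\le3\|\mu\|^2\sqrt{|I|/L},$$
and this bound is trivial for longer intervals.

Put $\tilde U=U-\mu$ and $y=3\log L_{\max}$. By Lemma 1 of Laurent and Massart (2000) and the Gaussian tail bound, each of the inequalities
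$$\|\tilde U_I\|^2-\operatorname{tr}\Sigma_I\le2\|\Sigma_I\|_F\sqrt y+2K_0y,\qquad\mu_I^T\tilde U_I\le\|\mu_I\|\sqrt{2K_0y}$$
fails with probability at most $e^{-y}$. At most $2L_{\max}^2$ searched windows meet $I^*$. With probability tending to one, all of them therefore satisfy
$$Q(I)\le\sqrt{2y}+\frac{2\|\mu_I\|^2+4K_0y}{c\sqrt{2|I|}}=o(\sqrt{\log p}),$$
uniformly in $I$, by (B). The Q-SCAN threshold is $\{1+o(1)\}\sqrt{2\log p}$ by Theorem 1 of Li, Liu and Lin (2017). ∎

### Accuracy of Estimated Signal Regions

**Proof of Theorem 4(i).** Let $\mathcal N$ be the union of the pilot block and its two neighbors, padded with zeros if necessary. Its covariance matrix has norm at most $6K_0$. Repeat Step 1 on the whole of $\mathcal N$, with fresh noise and with $6K_0$ in place of $2K_0$.

Call the blocks of level $j$ *cells*, and put $n=L/\ell$, so that $\mathcal N$ has $3n$ cells. On each cell compute $H_B$ with the profile $b^{(j)}$ and $a=a(b^{(j)},1)$. Define $\hat I$ as a nonempty run $T$ of consecutive cells that maximizes
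$$\Pi(T)=\prod_{B\in T}(H_B/8).$$

At most two pilot blocks meet $I^*$. We fix one of them and take a union bound at the end. Then $I^*\subset\mathcal N$, and the statistics on different cells are independent. If $q>n$, the error is at most $3L<3q\ell$. If $q=1$, the claimed bound is trivial. So assume $2\le q\le n$.

Let $I^\circ$ be the smallest run containing $I^*$. By Lemma 4, a run $T$ of $r$ cells outside $I^\circ$ satisfies
$$\mathbb E\,\Pi(T)\le4^{-r}.\tag{A.3}$$

Now let $T$ be a run of at most $r$ cells with $\|\mu_T\|^2\ge\kappa\rho r\ell/(2L)$. Its signal variants meet at most
$$\min(2AN_k,\,r2^{j-k})\le2Ar\,N_k^{(j)}$$
blocks of level $k$. With $\nu=\mu/\sqrt{24K_0}$, the assumption on $\ell$ gives $\|\nu_T\|^2\ge50Ar\,R(b^{(j)},1)$. Lemma 3(ii), with $M=2Ar$, shows that $\sum_{B\in T}z_B(\nu)\ge2r$. By Lemma 4 and independence,
$$\mathbb E\,\Pi(T)^{-1/2}\le(\sqrt8\,e^{-2})^r\le2^{-r}.\tag{A.4}$$

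The run $I^\circ$ has at most $2n$ cells and strength at least $\rho$. So (A.4) applies to it with $r=2n$, and gives $\mathbb P\{\Pi(I^\circ)\le4^n\}\le2^{-n}$. By (A.3), the expectations of $\Pi(T)$ over all runs disjoint from $I^\circ$ sum to at most $n$. The probability that one of these runs reaches $4^n$ is thus at most $n4^{-n}\le2^{-n}$. Hence $\hat I$ meets $I^\circ$ except with probability $2^{1-n}\le2^{1-q}$.

Suppose that the two runs meet, and consider either end of $\hat I$.

- If it overshoots $I^\circ$ by $r\ge q$ cells, maximality forces $\Pi\ge1$ on those cells. By (A.3), this has probability at most $4^{-r}$.
- If it falls short by $r\ge q$ cells, maximality forces $\Pi\le1$ on the omitted cells. These contain an end segment of $I^*$ of length $(r-1)\ell\ge r\ell/2$. By (E′) and (A.4), this has probability at most $2^{-r}$.

Outside these events, $|\hat I\triangle I^*|\le2q\ell$. Summing over $r\ge q$, both ends and both pilot positions bounds the failure probability by
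$$\delta+2\Big\{2^{1-q}+2\sum_{r\ge q}(4^{-r}+2^{-r})\Big\}\le\delta+2^{4-q}.\qquad∎$$

**Proof of Theorem 4(ii).** As in Theorem 1, we may take $\Sigma=c\mathrm I$.

We first record a property of any Cantor signal of depth $i$ and strength $\tau$. For $1\le v\le2^{i+1}$, the $v$ variants running inward from either extreme signal variant have strength at least
$$\tau v/2^{i+1}.\tag{A.5}$$
To see this, choose $k\le i$ with $2^k\le v\le2^{k+1}$. Those variants contain all the signal of one retained block of level $k$, and there are at most $2^{i-k}$ such blocks, of equal strength.

Let $\mu^0$ be a fixed Cantor signal on $\{1,\dots,L/2\}$ with profile $b^{(d-1)}$ and strength $\rho$. Obtain $\mu^1$ by adding a random Cantor signal with profile $b^{(j)}$ and strength $2\rho\ell/L$. This piece is placed in the $\ell$ positions immediately after the last signal variant of $\mu^0$. Both vectors are supported in $\{1,\dots,L\}$ and satisfy (F) with $A=2$.

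By (A.5), Condition (E′) with $\kappa=1$ holds for $\mu^0$, for the left end of $\mu^1$, and for the right end of $\mu^1$ when $v\le2\ell$. When $v>2\ell$, the strength at the right end of $\mu^1$ is at least
$$2\rho\ell/L+\rho(v-\ell)/L\ge\rho v/L.$$
So both vectors belong to the class.

Let $\mathbb P^0$ and $\mathbb P^1$ be the two laws, the second averaged over the added piece. After division by $\sqrt c$, that piece has strength at most $R(b^{(j)},1)/5$, which is at most $R(b^{(j)},1/5)$ by (2). By Lemma 2, the chi-square divergence between the laws of the data is at most $e^{1/5}-1<1/4$. Their total variation distance is therefore at most $1/4$.

Let $I^0$ and $I^1$ be the two signal regions. With probability at least $1/2$, the added piece has a signal variant beyond the first $\ell/2$ of its positions. In that case $|I^0\triangle I^1|>\ell/2$. Hence
$$\mathbb P^1\big(|\hat I\triangle I^1|>\ell/4\big)\ge\mathbb P^1\big(|\hat I\triangle I^0|\le\ell/4\big)-\tfrac12\ge\mathbb P^0\big(|\hat I\triangle I^0|\le\ell/4\big)-\tfrac34.$$
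The two error probabilities sum to at least $1/4$, so one of them is at least $1/8$. ∎

**Proof of Corollary 1.** Apply (A.1) to the profile $b^{(j)}$, with $m=j$ and $x_j=e-1$. Since $N_k^{(j)}\ge2^{\xi(j-k)}$, we have
$$w_k/w_j\le2^{-(2\xi-1)(j-k)},\qquad w_j=\big(N_0^{(j)}\big)^2/\ell\ge1.$$
Thus $x_0\asymp1/w_j$ and $a\asymp\sqrt{x_0}$, so that $R(b^{(j)},1)\asymp\sqrt\ell$.

By Theorem 3 and the assumption on $\rho$, we have $\sqrt L\ll\rho\ll L$. Both parts of Theorem 4 therefore apply with values of $\ell$ of order $L^2/\rho^2$, and Theorem 2 provides the pilot.

For $\xi>1/2$, the last two letters of $b^{(d-1)}$ are both 2. So the regions used in the lower bound have length greater than $L/4$. Finally, if $L/4\le|I^*|\le L$ and $\Delta=|\hat I\triangle I^*|$, then
$$\frac{\Delta}{L+\Delta}\le1-J(\hat I,I^*)\le\frac{4\Delta}L .$$
The two bounds of Theorem 4 now give the rate $L/\rho^2$. ∎
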